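# Kernel-Based Reinforcement Learning Below the Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with a Matérn-$\nu$ kernel on a space with $d_S$ state and $d_A$ action dimensions. The usual benchmark for order-optimal regret over $n$ episodes is the kernel bandit rate $n^{(\nu+d)/(2\nu+d)}$, where $d=d_S+d_A$. We show that the minimax regret is polynomially smaller for all $d_S,d_A\ge1$. Up to logarithms and a factor quadratic in the horizon, it equals $n^\theta$ with

$$\theta=\max\left\{\frac{\nu+d_A}{2\nu+d_A},\ \frac{2\nu+3d_S+2d_A}{4\nu+4d_S+2d_A}\right\}.$$

The exponent is independent of the state dimension when $\nu\le d_A/2$, and is below $3/4$ otherwise. For kernels with polynomially decaying spectrum, this determines the growth rate in $n$ asked for in a COLT 2024 open problem. The result extends to Besov classes, including Besov contextual bandits with adversarial contexts. The upper bound is attained by a local polynomial Q-learning algorithm that runs in polynomial time for fixed dimension and smoothness.

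## 1 Introduction

Consider an unknown Markov decision process (MDP) with states in $\mathcal S=[0,1]^{d_S}$, actions in $\mathcal A=[0,1]^{d_A}$ and horizon $H$. At step $h$, playing $z=(x,a)\in\mathcal Z=\mathcal S\times\mathcal A$ yields a reward in $[0,1]$ with mean $r_h(z)$ and a next state drawn from $P_h(\cdot|z)$. In episode $t$ the learner follows a policy $\pi_t$ from an initial state $x_1^t$, which an adversary may choose using the past. The goal is to minimize the regret

$$\mathcal R_n=\sum_{t=1}^n \left[V_1^*(x_1^t)-V_1^{\pi_t}(x_1^t)\right].$$

The standard nonparametric model places the Bellman backup of every bounded value function in a reproducing kernel Hilbert space (RKHS) on $\mathcal Z$. Vakili [19] asked for the minimum growth rate of the regret in kernel models of this kind. A kernel bandit is an MDP with one state, so the bandit rate on $\mathcal Z$ is the natural candidate.

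The bandit lower bound hides one narrow bump in $\mathcal Z$. Such a bump is valuable only if a policy can return to it, and a policy cannot choose its state. To matter in many states, a hard instance needs many bumps, and these must share one norm budget. We show that a learner can exploit this fully, even without knowing where the backups are rough or which states an optimal policy visits.

Section 1.1 fixes notation, Section 1.2 reviews earlier work, and Section 1.3 summarizes the results. Sections 2.1 and 2.2 develop the approximation and estimation tools. Section 2.3 gives the algorithm and its regret, Section 2.4 gives the matching lower bound, and Section 3 discusses what remains open.

### 1.1 Preliminaries

- We take $d_S,d_A\ge1$, $d=d_S+d_A$, $n\ge2$ and $\delta\in(0,1/2]$. The Bellman operator is $\mathcal T_hV=r_h+P_hV$, and $Q_h^*=\mathcal T_hV_{h+1}^*$.
- $\mathcal B^s_{p,q}$ is the Besov space on $\mathcal Z$ (Appendix A), with $1\le p,q\le\infty$ and $\nu:=s-d/p>0$. The conjugate exponent of $p$ is $p'$.
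- Dyadic cubes of *level* $j$ have side $2^{-j}$. Those partitioning $\mathcal S$ are *columns*, and those partitioning $\mathcal Z$ are *cells*. Each cell lies over one column of the same level.
- $E_C(f)=\inf_\pi\sup_C|f-\pi|$, where $\pi$ ranges over polynomials of degree at most $\lfloor s\rfloor$. This is a seminorm. We write $\|\cdot\|_{p,j}$ for the $\ell_p$ norm over the cells $C$ of level $j$.
- $L=C_0\log(nH/\delta)$, where $C_0$ is large enough in terms of $s,p,d_S,d_A$. The symbols $\lesssim$ and $c$ hide constants, and $\tilde{\mathcal O}$ also hides a constant power of $L$. No constant depends on $n$, $H$ or $\delta$.
- The rates are expressed through

$$\kappa=\max\left\{\frac{d_A}{\nu},\frac{d}{\nu+d_S/p}\right\},\qquad\theta=\frac{1+\kappa}{2+\kappa},\qquad\varepsilon=n^{-\frac1{2+\kappa}},\tag{1}$$

so that $n\varepsilon=\varepsilon^{-1-\kappa}=n^\theta$.

### 1.2 Kernel-Based Reinforcement Learning

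For Matérn bandits in dimension $d$, the lower bound $n^{(\nu+d)/(2\nu+d)}$ is due to Scarlett et al. [13]. It matches the upper bound $\tilde{\mathcal O}(\sqrt{n\gamma_n})$ of [21], where $\gamma_n$ is the maximum information gain. Ma and Scarlett [11] proved that $\sqrt{n\gamma_n}$ is nearly tight for bandits with any nonconstant continuous kernel on a compact domain.

The Matérn rate can also be reached by embedding the RKHS in a Hölder space and using local polynomials [9, 10, 16]. Singh [16] concluded that Besov regularity gives bandits no advantage over this embedding. With contexts, information gain bounds go back to Krause and Ong [8]. For finitely many actions, regression-based methods achieve regret $n^{3/4}$ over a Hilbert ball [1, 6], which already indicates that contexts can be cheaper than actions.

For MDPs, Yang et al. [23] analyzed optimistic kernel value iteration. Their bound includes a covering number of the value functions and can be vacuous for Matérn kernels. Vakili and Olkhovskaya [20] used domain partitioning with the bandit rate as their target, and [19] subsequently posed the optimal rate as an open problem. Adaptive partitions are also used for Lipschitz models [15, 17], and local polynomials for Hölder MDPs [12].

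Hu and Simchi-Levi [7] recently studied minimax regret for Sobolev kernel MDPs. We have not been able to consult their theorem statements, so we make no comparison with them.

### 1.3 Overview of Results

**Table 1: Exponents of $n$ in the regret.**

| Space | Bandit exponent on $\mathcal Z$ | Minimax exponent for MDPs |
|---|---|---|
| Matérn, $\nu\le d_A/2$ | $\frac{\nu+d}{2\nu+d}$ | $\frac{\nu+d_A}{2\nu+d_A}$ |
| Matérn, $\nu>d_A/2$ | $\frac{\nu+d}{2\nu+d}$ | $\frac{2\nu+3d_S+2d_A}{4\nu+4d_S+2d_A}$ |
| $\mathcal B^s_{p,q}$, as in Theorem 1 | $\frac{\nu+d}{2\nu+d}$ | $\theta$ in (1) |

For example, with $\nu=3/2$, $d_S=10$ and $d_A=1$, the Matérn exponent falls from $25/28\approx0.89$ to $35/48\approx0.73$. The two columns differ for every finite $p$. This is consistent with [13], where all $d$ coordinates are actions.

We work under the Besov version of the assumption in [23].

**Assumption 1.** For every $h$ and every measurable $V:\mathcal S\to[0,H]$, the function $\mathcal T_hV$ is continuous and $\|\mathcal T_hV\|_{\mathcal B^s_{p,\infty}}\le BH$, where $B$ is a constant.

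Our contributions are as follows.

- We show that local approximation errors remain $\ell_p$-summable when each cell is charged for the worst value function of the entire run (Proposition 2).
- We give an algorithm with regret $\tilde{\mathcal O}(H^2n^\theta)$ (Theorem 1). For $p\le2$, which includes the kernel case, it needs only Assumption 1.
- We prove a lower bound of order $n^\theta$, even with known rewards and a fixed initial state (Theorem 2).
- We deduce the minimax exponent for every kernel with polynomial spectral decay, in the models of both [19] and [23] (Corollary 1).

## 2 Main Results

### 2.1 Local Structure via Besov Regularity

**Fact 1** ([22, Cor. 10.13]; [9, Props. 1 and 4]). If a stationary kernel satisfies $\hat k(\omega)\asymp(1+\|\omega\|)^{-(2\nu+d)}$, then its RKHS on $\mathcal Z$ is norm-equivalent to $\mathcal B^{\nu+d/2}_{2,2}$. This covers the Matérn kernel, the $\gamma$-exponential kernel with $\gamma<2$ and $\nu=\gamma/2$, and the piecewise-polynomial kernel of order $q\ge1$ with $\nu=q+1/2$.

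We use Besov regularity through a classical approximation bound.

**Proposition 1 (Summable Local Errors).** For all $j\ge0$, $\|E_C(f)\|_{p,j}\lesssim2^{-j\nu}\|f\|_{\mathcal B^s_{p,\infty}}$.

A proof is included in Appendix A.1. The Hölder embedding retains only the $\ell_\infty$ norm on the left, and our improvement comes from keeping the $\ell_p$ norm.

A learner backs up different value functions in different cells, so we need versions of this bound with a supremum inside the norm.

**Proposition 2 (Maximal Inequalities).** Suppose Assumption 1 holds. Let $F^0,\dots,F^n$ be measurable functions on $\mathcal S$, with $F^0$ constant and $\sum_t|F^t-F^{t-1}|\le M$ pointwise. Let $S_1,S_2,\dots$ be finitely many disjoint measurable subsets of $\mathcal S$. Then:

(a) $\big\|\max_tE_C(P_hF^t)\big\|_{p,j}\lesssim ML\,2^{-j\nu}$.

(b) $\big\|\sup_{\|u\|_2\le1}E_C\big(P_h\sum_iu_i1_{S_i}\big)\big\|_{p,j}\lesssim2^{-j\nu}$.

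(c) If $p<\infty$, then $\sum_i\sup_zP_h(S_i|z)^p\lesssim1$.

The proof, in Appendix A.2, averages over random signs. Part (a) uses the dyadic decomposition behind the Rademacher–Menshov inequality. Part (c) says that only a few sets of states can be easy to reach.

### 2.2 Local Estimation

The approximation error in a cell is unknown, so an estimator must not amplify it. We use layered regression, following Auer [2], with the sample weights of Zhao et al. [25]. Takemura et al. [18] showed that layering tolerates unknown misspecification.

#### 2.2.1 Layered Designs

Let $\phi(z)\in\mathbb R^D$ list the monomials of degree at most $\lfloor s\rfloor$, after rescaling the cell $C$ to the unit cube. A *design* on $C$ stores at most $n$ points in layers $\mathcal D_0,\mathcal D_1,\dots$. Define

$$G_\ell=n^{-2}\mathrm{Id}+\sum_{i\in\mathcal D_\ell}\omega_i\phi(z_i)\phi(z_i)^\top,\qquad\sigma_\ell^2(z)=\phi(z)^\top G_\ell^{-1}\phi(z).$$

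Let $\ell(z)$ be the least $\ell\ge0$ with $\sigma_\ell^2(z)>2^{-\ell}$, and put $\tau(z)=2^{-\ell(z)}$. A new point $z$ enters layer $\ell(z)$ with weight $\omega=\tau(z)/\sigma^2_{\ell(z)}(z)<1$. We say that layer $\ell$ *covers* $z$ if $\sigma_\ell^2(z)\le2^{1-\ell}$.

**Proposition 3 (Stable Weights).**

(a) At all times $\tau\gtrsim1/n$ and $|\mathcal D_\ell|\lesssim2^\ell L$. Also $\sum_i\tau(z_i)\lesssim L^2$, where $\tau(z_i)$ is evaluated just before $z_i$ is inserted.

(b) If layer $\ell$ covers $z$, the weights $\alpha_i=\omega_i\phi(z_i)^\top G_\ell^{-1}\phi(z)$, $i\in\mathcal D_\ell$, satisfy $|\alpha_i|\le2^{1-\ell}$ and $\sum_i|\alpha_i|\lesssim L$. For every bounded $f$,

$$\Big|f(z)-\sum_i\alpha_if(z_i)\Big|\lesssim LE_C(f)+n^{-1}\sup_C|f|.$$

#### 2.2.2 Optimistic Estimators

An *estimator* with rate $\eta\in(0,1/2]$ is a design whose points carry labels $Y_i\in[-1,1]$. It returns

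$$\hat g(z)=\sum_i\big(\alpha_iY_i+\eta|\alpha_iY_i|\big)+L\tau(z)/\eta,$$

using the weights of layer $\ell(z)-1$. The sum is empty if $\ell(z)=0$.

**Proposition 4 (Estimation Error).** Fix $g:C\to[-1,1]$ and $v\ge0$. Suppose the points are chosen adaptively and that, given the past and $z_i$, the label $Y_i$ has mean $g(z_i)$ and $\mathbb E|Y_i|\le v$. With probability at least $1-\delta/(4nH)$, at all times and for all $z\in C$,

$$-cLE_C(g)\le\hat g(z)-g(z)\le cL\big(E_C(g)+\eta v+\tau(z)/\eta\big).$$

Both propositions are proved in Appendix B.

### 2.3 Reinforcement Learning via LP-Q

#### 2.3.1 Algorithm Overview

The algorithm, which we call LP-Q, estimates each backup as a sum of increments. Each increment is fixed before its data arrive, so no covering of value functions is needed. Estimating increments is a known variance reduction device [14, 24], and we arrange them as in a binary counter [5]. Splitting by mass follows [4, 17]. Rule R2 below handles states that are easy to reach but seldom visited.

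**Parameters.** Let $K=\lceil1/\varepsilon\rceil$. Let $j_0$ and $j_1$ be the least integers with

$$2^{-j_0(\nu+d_S/p)}\le\varepsilon,\qquad2^{-j_1\nu}\le\varepsilon,$$

and put $m_j=(\varepsilon2^{j\nu})^p$ for $j_0\le j<j_1$. This range is empty if $p=\infty$.

Actions are chosen from a finite grid $\mathcal A_\varepsilon$ of mesh $\varepsilon^{1/\min\{\nu,1/2\}}$. By the Hölder embedding, restricting to the grid lowers $\max_aQ_h^*(x,a)$ by at most $cH\varepsilon$. The algorithm does not need to know $B$.

**Cells and stages.** Each step $h$ has a partition of $\mathcal S$ into columns called *leaves*, initially all of level $j_0$. The cells over the leaves are *active*. When a leaf is split into its dyadic children, its cells are discarded and the new cells start without data.

Each active cell keeps a *reference design* containing all its visits, together with their next states. It also groups its visits into stages $b=1,2,\dots$ of $K$ visits each.

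Let $w(b)$ be the largest power of two dividing $b$, and let $b^-=b-w(b)$. Let $\mathrm{ch}(b)$ consist of the positive terms of $b,b^-,(b^-)^-,\dots$. Thus $b'\in\mathrm{ch}(b)$ exactly when $b'\le b<b'+w(b')$.

Episode $t$ has four parts.

**1. Refine.** Apply the following rules to leaves of levels $j<j_1$ until neither applies.

- **R1.** Split a level-$j$ leaf that has been visited at least $nm_j$ times since its creation.
- **R2.** Take a layer $\ell$ of the reference design of an active cell at step $h<H$. Let $N_\ell(I)$ count its next states in the column $I$. Split every member of a nonempty family $\mathcal F$ of level-$j$ leaves at step $h+1$ if

$$\min_{I\in\mathcal F}N_\ell(I)\ge L\qquad\text{and}\qquad2^{-\ell}\sum_{I\in\mathcal F}N_\ell(I)\ge(m_j|\mathcal F|)^{1/p}.$$

**2. Open stages.** Each active cell that is new or has completed a stage opens its next stage $b$. It creates an empty estimator $\hat g_b$ with rate $\eta_b=1/(2w(b))$, and freezes a copy of its reference design. During the stage, $\tilde\tau(z)$ is the least $2^{-\ell}$ over frozen layers $\ell$ that cover $z$, or $1$ if there is none.

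**3. Form values.** For $z$ in an active cell at step $h$ that is in stage $b$, set

$$Q_h^t(z)=H\sum_{b'\in\mathrm{ch}(b)}\hat g_{b'}(z)+H\sqrt{\tilde\tau(z)}.$$

Set $V_{H+1}^t=0$ and

$$V_h^t(x)=\min\Big\{H-h+1,\ \min_{t'}\max_{a\in\mathcal A_\varepsilon}Q_h^{t'}(x,a)_+\Big\}.$$

Here $t'\le t$ ranges over the episodes in which the current leaf of $x$ was a leaf. A cell at step $h$ that has just opened stage $b$ stores $U_b=V_{h+1}^t$.

**4. Act and update.** At step $h$, play an action in $\mathcal A_\varepsilon$ maximizing $Q_h^t(x_h^t,\cdot)$, and call the resulting pair $z_h^t$. Observe the reward $R$ and next state $x'$, and update the reference design of the visited cell. If this cell is in stage $b$, give each estimator $b'\in\mathrm{ch}(b)$ the point $z_h^t$ with label

$$\frac{W_{b'}-W_{b'^-}}{H},\qquad\text{where }W_0=0\text{ and }W_i=R+U_i(x')\text{ for }i\ge1.$$

Rule R2 can be checked by sorting, and value functions can be evaluated from the stored labels. The running time is therefore polynomial in $n$ and $H$ for fixed $s,p,d$.

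#### 2.3.2 Regret Analysis

Put $V_h^0=H-h+1$ and $\Gamma_h^t=\sum_{1\le t'\le t}|V_h^{t'}-V_h^{t'-1}|$. The value at $x$ increases only when its leaf is split, so $\Gamma_h^n\le(2j_1+1)H\lesssim HL$.

For any cell $C$, let $e_h(C)$ be the supremum of the following quantities:

- $E_C(\mathcal T_hV_{h+1}^t)/H$ and $E_C(P_h\Gamma_{h+1}^t)/H$, for $t\le n$;
- $E_C(P_h\sum_Iu_I1_I)$, where $I$ ranges over the columns of one level $j\le j_1$ and $\|u\|_2\le1$.

Propositions 1 and 2(a,b) give, on every sample path,

$$\|e_h(C)\|_{p,j}\lesssim L^22^{-j\nu}.\tag{2}$$

For a column $I$, let $e_h(I)$ be the maximum of $e_h(C)$ over the cells above it. The same bound holds for these column errors.

For a layer of a reference design at step $h$, write $M_\ell(I)=\sum_{i\in\mathcal D_\ell}P_h(I|z_i)$. Let $\mathcal E$ be the event that the conclusion of Proposition 4 holds for every estimator, and that

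$$|N_\ell(I)-M_\ell(I)|\le N_\ell(I)/2+L/4\tag{3}$$

at all times, for every reference design, layer and column of level at most $j_1$. Appendix C shows that $\mathbb P(\mathcal E)\ge1-\delta/2$ and proves the next three propositions.

**Proposition 5 (Partition Size and Visited Error).** On $\mathcal E$, each step creates $\tilde{\mathcal O}(\varepsilon^{-\kappa})$ cells. If $I_h^t$ is the leaf visited at step $h$ of episode $t$, then $\sum_te_h(I_h^t)=\tilde{\mathcal O}(n\varepsilon)$.

**Proposition 6 (Overestimation in One Cell).** Let $\Delta_h^t=(Q_h^t-\mathcal T_hV_{h+1}^t)_+(z_h^t)$. On $\mathcal E$, if a cell $C$ at step $h$ receives $N$ visits, the sum of $\Delta_h^t$ over these visits is

$$\tilde{\mathcal O}\big(H(K+N/K+Ne_h(C))\big).$$

**Proposition 7 (Approximate Optimism).** Suppose that at least one of the following holds:

(i) $\nu>d_S(1/2-1/p)$, which is automatic for $p\le2$;

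(ii) $p=\infty$ or $H=1$;

(iii) the transitions have Lebesgue densities bounded by a constant.

Then on $\mathcal E$, for all $h,t$ and all $z$ in an active cell $C$,

$$Q_h^t(z)\ge Q_h^*(z)-\tilde{\mathcal O}\big(He_h(C)+H^2\varepsilon\big).$$

**Theorem 1 (Regret of LP-Q).** Under Assumption 1 and any one of conditions (i)–(iii), with probability at least $1-\delta$,

$$\mathcal R_n=\tilde{\mathcal O}(H^2n^\theta).$$

*Proof.* Work on $\mathcal E$. By Proposition 7 and the greedy choice of action,

$$V_1^*(x_1^t)\le Q_1^t(z_1^t)_++\tilde{\mathcal O}\big(He_1(I_1^t)+H^2\varepsilon\big).$$

By Proposition 5, the last term sums over $t$ to $\tilde{\mathcal O}(H^2n\varepsilon)$.

Put $D_h^t=Q_h^t(z_h^t)_+-V_h^{\pi_t}(x_h^t)$ and $D_{H+1}^t=0$. We have $\mathcal T_hV_{h+1}^t\ge0$, and $V_h^t(x_h^t)\le Q_h^t(z_h^t)_+$ at every step. Hence

$$D_h^t\le\Delta_h^t+P_h(V_{h+1}^t-V_{h+1}^{\pi_t})(z_h^t)\le\Delta_h^t+D_{h+1}^t+X_h^t,$$

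where the $X_h^t$ are martingale differences bounded by $2H$. By Azuma's inequality, their sum is at most $cH\sqrt{nHL}$ with probability at least $1-\delta/2$.

Summing Proposition 6 over cells and applying Proposition 5 gives, for each $h$,

$$\sum_t\Delta_h^t=\tilde{\mathcal O}\big(H(\varepsilon^{-\kappa}K+n/K+n\varepsilon)\big)=\tilde{\mathcal O}(Hn^\theta).$$

Sum over $h$ and use $\theta\ge1/2$. ∎

**Remark 1 (Known Rewards).** If $r_h$ is known and continuous, it suffices to impose Assumption 1 on $P_hV$ in place of $\mathcal T_hV$. Drop $R$ from the labels, add $r_h$ to $Q_h^t$, and refine the action grid until rounding changes $r_h$ by at most $\varepsilon$. In the proof, replace $\mathcal T_h$ by $P_h$ in the estimators' targets and in the definition of $e_h$. The size of the grid never enters the regret bound.

### 2.4 Lower Bounds and Specific Kernels

**Theorem 2 (Lower Bound).** Let $\|\cdot\|$ be equivalent to the norm of $\mathcal B^s_{p,q}$, and let $B\ge2\|1\|$. For $H\ge3$ and any algorithm, there is an MDP with $\mathbb E\mathcal R_n\gtrsim n^\theta$ such that:

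- the rewards are known and deterministic, and the initial state is fixed;
- the transitions have densities bounded by $2$, with $\|P_h(x'|\cdot)\|\le B$ for every $x'$;
- $\|\mathcal T_hV\|\le BH$ for every measurable $V:\mathcal S\to[0,H]$.

For $H=1$, the same bound holds with unknown Bernoulli rewards and i.i.d. initial states.

The proof, in Appendix D, places copies of the bump construction of [13] over one column or over all columns. These two choices give the two terms of $\kappa$. For $H=1$, Theorems 1 and 2 determine the minimax exponent of Besov contextual bandits with adversarial contexts, for all $p,q\in[1,\infty]$ and $s>d/p$.

**Corollary 1 (Minimax Regret for Kernel MDPs).** Let $k$ be as in Fact 1, $H\ge3$ and $B\ge2\|1\|_k$. Consider either of the following models:

- $\|\mathcal T_hV\|_k\le BH$ for all measurable $V:\mathcal S\to[0,H]$, as in [23];
- known continuous rewards, and transition densities with $\|P_h(x'|\cdot)\|_k\le B$ for all $x'$, as in [19].

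The minimax expected regret lies between $cn^\theta$ and $\tilde{\mathcal O}(H^2n^\theta)$, where

$$\theta=\max\left\{\frac{\nu+d_A}{2\nu+d_A},\ \frac{2\nu+3d_S+2d_A}{4\nu+4d_S+2d_A}\right\}.$$

*Proof.* By Fact 1, both theorems apply with $p=q=2$. Take $\delta=1/n$ in Theorem 1. In the second model, integrating over $x'$ gives $\|P_hV\|_k\le B\|V\|_\infty$, so Remark 1 applies. ∎

## 3 Discussion

State and action dimensions enter the regret differently. The ratio $d/(\nu+d_S/p)$ lies between $d_A/\nu$ and $p$, so adding state dimensions never raises $\kappa$ above $\max\{d_A/\nu,p\}$. The information gain of the joint kernel and its Hölder embedding both miss this effect. In particular, a Matérn ball and a Hölder ball of order $\nu$ have the same minimax exponent for bandits, but different exponents once there is a state.

Our bounds do not settle the dependence on $H$, which [19] also asks about. For $H\ge2$, $2<p<\infty$ and $\nu\le d_S(1/2-1/p)$, a range that excludes the kernel case, we need bounded densities and do not know whether this is necessary. Finally, the algorithm must know $s$ and $p$, and the constants and logarithmic powers may grow quickly with the dimension.

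## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[3] J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

[4] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.

[5] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[6] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[7] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

[8] A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. NeurIPS, 2011.

[9] M. Lee and T. Javidi. Consequences of kernel regularity for bandit optimization. arXiv:2512.05957, 2025.

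[10] Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: Generalization to Hölder space. AISTATS, 2021.

[11] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[12] D. Maran, A. M. Metelli, M. Papini and M. Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. NeurIPS, 2024.

[13] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[14] A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.

[15] S. Sinclair, S. Banerjee and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. POMACS, 2019.

[16] S. Singh. Continuum-armed bandits: A function space perspective. AISTATS, 2021.

[17] A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.

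[18] K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.

[19] S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. COLT, 2024.

[20] S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. NeurIPS, 2023.

[21] M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[22] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

[23] Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS, 2020.

[24] Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

[25] H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.

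## A Besov Regularity

Let $f=\sum_{l\ge0}f_l$ be the Littlewood–Paley decomposition on $\mathbb R^d$, with $\hat f_l$ supported in $\{\|\omega\|\le2^{l+1}\}$. The $\mathcal B^s_{p,q}$ norm is the $\ell_q$ norm of $(2^{ls}\|f_l\|_{L^p})_l$. On $\mathcal Z$ we take restrictions, with the quotient norm.

Put $r=\lfloor s\rfloor+1$. We use the standard embeddings $\mathcal B^s_{p,q}\subset\mathcal B^s_{p,\infty}\subset\mathcal C^{\min\{\nu,1/2\}}$ and the interpolation inequality [3, Ch. 6]

$$\|f\|_{\mathcal B^s_{p,q}}\lesssim\|f\|_{L^p}^{1-s/r}\|f\|_{W^{r,p}}^{s/r}.\tag{4}$$

### A.1 Proof of Proposition 1

Extend and normalize $f$ so that $\|f_l\|_{L^p}\le2^{-ls}$. Each $f_l$ is reproduced by convolution with a Schwartz function at scale $2^{-l}$. For $0\le i\le r$, Hölder's inequality therefore gives

$$|\nabla^if_l(z)|^p\lesssim2^{lip}\int|f_l(y)|^p\,2^{ld}(1+2^l\|z-y\|)^{-d-1}\,dy.$$

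Taking suprema over level-$l$ cells and summing yields

$$\big\|\sup_C|\nabla^if_l|\big\|_{p,l}\lesssim2^{l(i-\nu)}.$$

For $p=\infty$, this last bound is Bernstein's inequality.

For $l>j$, approximate $f_l$ by zero to get $\|E_C(f_l)\|_{p,j}\lesssim2^{-l\nu}$. For $l\le j$, Taylor's theorem gives

$$\|E_C(f_l)\|_{p,j}\lesssim2^{-jr}\,2^{(j-l)d/p}\,2^{l(r-\nu)}=2^{-j\nu}2^{-(j-l)(r-s)}.$$

Both series are geometric, and summing over $l$ proves the claim. ∎

### A.2 Proof of Proposition 2

Applying Assumption 1 to rescaled positive and negative parts gives $\|P_hF\|_{\mathcal B^s_{p,\infty}}\le2B\|F\|_\infty$. Let $F_\chi$ depend on independent uniform signs $\chi$, with $|F_\chi|\le M$. Proposition 1 and Minkowski's inequality give

$$\big\|\mathbb E_\chi E_C(P_hF_\chi)\big\|_{p,j}\lesssim M2^{-j\nu}.\tag{5}$$

**(a)** For $b2^i\le n$, put $D_{i,b}=F^{b2^i}-F^{(b-1)2^i}$. Each $F^t-F^0$ is a sum of such increments, with at most one for each $i\le\log_2n$.

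Fix $i$ and let $F_\chi=\sum_b\chi_bD_{i,b}$, so that $|F_\chi|\le M$. Since $D_{i,b}=\mathbb E[\chi_bF_\chi]$,

$$\max_bE_C(P_hD_{i,b})\le\mathbb E_\chi E_C(P_hF_\chi).$$

Apply (5) and sum over $i$, noting that $E_C(P_hF^0)=0$.

**(b)** Put $f_i=P_h1_{S_i}$. Given $C$ and $u$, the Hahn–Banach theorem provides a linear functional $\lambda$ with $|\lambda|\le E_C$ and $\lambda(\sum u_if_i)=E_C(\sum u_if_i)$. By the Cauchy–Schwarz and Khintchine inequalities,

$$E_C\Big(\sum_iu_if_i\Big)\le\Big(\sum_i\lambda(f_i)^2\Big)^{1/2}\lesssim\mathbb E_\chi E_C\Big(\sum_i\chi_if_i\Big).$$

Apply (5) with $F_\chi=\sum_i\chi_i1_{S_i}$.

**(c)** Let $\Pi_C$ be the $L^2(C)$ projection onto polynomials of degree at most $\lfloor s\rfloor$. Equivalence of norms on polynomials gives $\sup_C|f-\Pi_Cf|\lesssim E_C(f)$.

For a cell $C$ with parent $C'$, let $\lambda_{C,k}(f)$, $k\le D$, be the coefficients of $(\Pi_C-\Pi_{C'})f$ in the rescaled monomials of $C$. For $C=\mathcal Z$, use the coefficients of $\Pi_{\mathcal Z}f$. Proposition 1 and telescoping give

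$$\|\lambda_{C,k}(f)\|_{p,j}\lesssim2^{-j\nu}\|f\|_{\mathcal B^s_{p,\infty}},\qquad\|f\|_\infty\le\sum_{j,k}\ \max_{C\text{ of level }j}|\lambda_{C,k}(f)|.$$

Fix $j$ and $k$. Assign each $f_i$ to a level-$j$ cell $C$ maximizing $|\lambda_{C,k}(f_i)|$, and give it the sign that makes this coefficient nonnegative. Let $g_C$ be the signed sum of the functions assigned to $C$, and let $g_\chi=\sum_C\chi_Cg_C$.

The function $g_\chi$ is the image under $P_h$ of a function bounded by $1$, and $g_C=\mathbb E[\chi_Cg_\chi]$. Hence

$$\sum_i\max_C|\lambda_{C,k}(f_i)|^p\le\sum_C\lambda_{C,k}(g_C)^p\le\mathbb E_\chi\sum_C|\lambda_{C,k}(g_\chi)|^p\lesssim2^{-j\nu p}.$$

Take $p$th roots and sum over $j$ and $k$ using Minkowski's inequality. ∎

## B Local Estimation

### B.1 Proof of Proposition 3

**(a)** One coordinate of $\phi$ equals $1$, and the corresponding diagonal entry of $G_\ell$ is at most $n+1$. By Cauchy–Schwarz, $\sigma_\ell^2\ge1/(n+1)$. Thus $\tau\ge1/(2n+2)$, and only $O(L)$ layers are used.

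Each insertion into layer $\ell$ multiplies $\det G_\ell$ by $1+2^{-\ell}$. A trace bound shows that the total growth factor is at most $(1+n^3)^D$. Hence $|\mathcal D_\ell|\lesssim2^\ell L$, and

$$\sum_i\tau(z_i)=\sum_\ell2^{-\ell}|\mathcal D_\ell|\lesssim L^2.$$

**(b)** Since $G_\ell$ only increases, $\omega_i\sigma_\ell^2(z_i)\le2^{-\ell}$ at all times after insertion. Therefore $|\alpha_i|\le\omega_i\sigma_\ell(z_i)\sigma_\ell(z)\le2^{1-\ell}$, and (a) gives $\sum_i|\alpha_i|\lesssim L$.

Let $\pi=\vartheta^\top\phi$ attain $E_C(f)$. Then $\sup_C|\pi|\le2\sup_C|f|$, so $\|\vartheta\|_2\lesssim\sup_C|f|$. Moreover,

$$\Big|\pi(z)-\sum_i\alpha_i\pi(z_i)\Big|=n^{-2}|\phi(z)^\top G_\ell^{-1}\vartheta|\le n^{-1}\sigma_\ell(z)\|\vartheta\|_2.$$

Replacing $\pi$ by $f$ costs at most $(1+\sum_i|\alpha_i|)E_C(f)$. ∎

### B.2 Proof of Proposition 4

If $\ell(z)=0$, then $\hat g(z)=L/\eta$ and the claim holds deterministically. Suppose $\ell(z)\ge1$.

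Let $X_i\in[0,1]$ have conditional mean $\bar X_i$, and let $\beta_i\in[-1,1]$ be predictable. For $|y|\le1/2$, conditionally on the past,

$$\mathbb Ee^{(y-y^2)X_i}\le\mathbb E(1+y)^{X_i}\le1+y\bar X_i\le e^{y\bar X_i}.$$

Take $y=\eta\beta_i$ and apply Ville's inequality. With probability at least $1-\delta'$, at all times,

$$\sum_i\beta_i(X_i-\bar X_i)\le\eta\sum_i|\beta_i|X_i+\frac{\log(1/\delta')}{\eta}.\tag{6}$$

For a layer $\ell$ and $u\in\mathbb R^D$, let $\beta_i(u)$ be $\omega_iu^\top\phi(z_i)$ clipped to $[-1,1]$ if point $i$ enters layer $\ell$, and zero otherwise. These coefficients are determined before $Y_i$ is observed. For $\ell=\ell(z)-1$, Proposition 3 gives

$$\alpha_i=4\tau(z)\beta_i(u),\qquad u=2^{\ell-1}G_\ell^{-1}\phi(z),\qquad\|u\|_2\lesssim n^3.$$

Take a $1/n$-net of this ball, which has size polynomial in $n$. For each layer and net point, apply (6) to the positive and negative parts of $Y_i$ with coefficients $\pm\beta_i(u)$. Also apply it to $|Y_i|$ with coefficients $|\beta_i(u)|$ and rate $1/2$. Rounding $u$ to the net changes each sum by $O(1)$.

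For $C_0$ large, a union bound gives, with probability at least $1-\delta/(4nH)$,

$$\Big|\sum_i\alpha_i(Y_i-g(z_i))\Big|\le\eta\sum_i|\alpha_iY_i|+\frac{L\tau(z)}{2\eta},\qquad\sum_i|\alpha_iY_i|\lesssim Lv+L\tau(z).$$

Combine these with Proposition 3(b) for $f=g$. Its $O(1/n)$ term is at most $L\tau(z)/(2\eta)$, because $\tau\gtrsim1/n$. Both claimed inequalities follow. ∎

## C Analysis of LP-Q

### C.1 The Event $\mathcal E$

The labels of estimator $b$ have conditional mean function

$$g_b=(\mathcal T_hU_b-\mathcal T_hU_{b^-})/H,$$

where $\mathcal T_hU_0$ is read as zero. This function is fixed before the estimator receives data. It satisfies $|g_b|\le1$ and $E_C(g_b)\le2e_h(C)$.

At each of the $nH$ visits, at most one estimator and one reference design receive their first point. Index them by that visit and condition on the history at that time. By Proposition 4, the total failure probability for estimators is at most $\delta/4$. Empty estimators satisfy its conclusion deterministically.

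For (3), apply (6) with rate $1/2$ and coefficients $\pm1\{i\in\mathcal D_\ell\}$ to the indicators that the next state lies in $I$. There are polynomially many columns, so for $C_0$ large the total failure probability is again at most $\delta/4$.

Below we also use the telescoping identity, valid in stage $b$:

$$Q_h^t-\mathcal T_hU_b=H\sum_{b'\in\mathrm{ch}(b)}(\hat g_{b'}-g_{b'})+H\sqrt{\tilde\tau}.\tag{7}$$

### C.2 Proof of Proposition 5

If $p=\infty$, no leaf is split, and both claims follow from the choice of $j_0$ and (2). Suppose $p<\infty$.

**Number of cells.** At a fixed step and level $j$, rule R1 splits at most $1/m_j$ leaves.

Suppose R2 splits a family $\mathcal F$ at step $h+1$, with union $S_{\mathcal F}$. Its members have $N_\ell(I)\ge L$, so (3) gives $N_\ell(I)\le4M_\ell(I)$. By Proposition 3(a),

$$(m_j|\mathcal F|)^{1/p}\le4\cdot2^{-\ell}|\mathcal D_\ell|\sup_zP_h(S_{\mathcal F}|z)\lesssim L\sup_zP_h(S_{\mathcal F}|z).$$

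The sets $S_{\mathcal F}$ split at this step and level are disjoint. By Proposition 2(c), R2 therefore splits $O(L^p/m_j)$ leaves there in total.

Splits at level $j$ thus create $\tilde{\mathcal O}(2^{jd_A}/m_j)$ cells. For $j_0\le j<j_1$, the number $2^j$ lies between

$$y_0=\varepsilon^{-1/(\nu+d_S/p)}\qquad\text{and}\qquad y_1=\varepsilon^{-1/\nu}.$$

The function $y\mapsto y^{d_A}(\varepsilon y^\nu)^{-p}$ is monotone. Its values at these endpoints are $y_0^d$ and $y_1^{d_A}$, both at most $\varepsilon^{-\kappa}$. The initial partition has $O(y_0^d)$ cells, which proves the first claim.

**Visited error.** For $j_0\le j<j_1$ we have $m_j\ge y_0^{-d_S}\ge1/n$. By R1, a level-$j$ leaf receives $N(I)\le2nm_j$ visits. Hölder's inequality and (2) give

$$\sum_{I\text{ of level }j}\frac{N(I)}ne_h(I)\le\Big(\sum_I\frac{N(I)}ne_h(I)^p\Big)^{1/p}\lesssim m_j^{1/p}L^22^{-j\nu}=L^2\varepsilon.$$

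At level $j_1$, (2) gives $e_h(I)\lesssim L^2\varepsilon$ directly. Sum over the $O(L)$ levels. ∎

### C.3 Proof of Proposition 6

Let the visits occupy $\bar b=\lceil N/K\rceil$ stages. Let $t_b$ be the episode in which stage $b$ opens, and set $t_{\bar b+1}=n$. Write $e=e_h(C)$ and $F_b=P_h\Gamma_{h+1}^{t_b}/H$. Then $0\le F_1\le\dots\le F_{\bar b+1}\lesssim L$ and $E_C(F_b)\le e$.

For a nonnegative function $f$, equivalence of the $L^1$ and $L^\infty$ norms on polynomials gives

$$\sup_Cf\lesssim\frac1{|C|}\int_Cf+E_C(f).$$

The averages telescope when this is applied to increments of $F_b$. For any disjoint nonempty index intervals $(b_i,b_i']$, we obtain

$$\sum_i\sup_C(F_{b_i'}-F_{b_i})\lesssim L+\bar be.\tag{8}$$

In Proposition 4 we may take $v_b=\sup_C(F_b-F_{b^-})$ if $b^->0$, and $v_b=1$ otherwise. At a visit $z$ in stage $b$, we have $\mathcal T_hU_b-\mathcal T_hV_{h+1}^t\le H(F_{b+1}-F_b)$. Hence (7) gives

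$$\frac{\Delta_h^t}H\lesssim(F_{b+1}-F_b)(z)+\sqrt{\tilde\tau(z)}+L^2e+L\sum_{b'\in\mathrm{ch}(b)}\Big(\eta_{b'}v_{b'}+\frac{\tau_{b'}(z)}{\eta_{b'}}\Big),$$

where $\tau_{b'}$ belongs to the design of estimator $b'$. By (8), the first term sums over visits to $O(K(L+\bar be))$. The term $L^2e$ sums to $L^2Ne$.

**Estimator terms.** Fix a power of two $w\le\bar b$. At most $\bar b/w$ indices $b'\le\bar b$ have $w(b')=w$. Their intervals $(b'^-,b']$ are disjoint, and only one has $b'^-=0$. Each of these estimators has rate $1/(2w)$ and is used on at most $wK$ visits, all of which it receives as data. By (8) and Proposition 3(a), their total contribution is at most a constant times

$$L\Big(K\sum_{b'}v_{b'}+\frac{\bar b}w\cdot wL^2\Big)\lesssim LK(L+\bar be)+L^3\bar b.$$

There are $O(L)$ values of $w$.

**Frozen design.** Call a stage exceptional if the determinant of some layer of the reference design more than doubles during it. By the determinant bound in Appendix B.1, there are $O(L^2)$ exceptional stages. They contribute $O(L^2K)$ to $\sum\sqrt{\tilde\tau}$.

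For positive definite matrices, $G\preceq G'$ implies $G'\preceq(\det G'/\det G)\,G$. In every other stage, each frozen $\sigma_\ell^2$ is therefore at most twice its current value. Thus the frozen layer $\ell(z)-1$ covers $z$ whenever $\ell(z)\ge1$. It follows that $\tilde\tau(z)\le2\tau(z)$, where $\ell(z)$ and $\tau(z)$ refer to the current reference design. Since $\sqrt\tau\le1/K+K\tau$, these visits contribute $O(N/K+KL^2)$.

Finally, use $\bar b\le1+N/K$ and $e\lesssim L^2$. ∎

### C.4 Proof of Proposition 7

By (7) and Proposition 4, there is $\Lambda=cHL^2\ge H$ such that

$$Q_h^t(z)\ge\mathcal T_hU_b(z)+H\sqrt{\tilde\tau(z)}-\Lambda e_h(C).\tag{9}$$

This proves the claim for $h=H$, and in particular for $H=1$.

For $h<H$, let $\xi=\sum_Ie_{h+1}(I)1_I$, where the sum is over the leaves of step $h+1$ at the moment when $C$ opened stage $b$. Let $\xi_j$ be its level-$j$ part, with coefficient vector $e^{(j)}$. We first bound $P_h\xi$ on $C$.

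**Conditions (ii) and (iii).** If $p=\infty$, then (2) gives $\xi\lesssim L^2\varepsilon$. With bounded densities,

$$P_h\xi\lesssim\int\xi\le\sum_{j\ge j_0}2^{-jd_S/p}\|e^{(j)}\|_p\lesssim L^2\varepsilon.$$

**Condition (i), with $p<\infty$.** Put $\nu'=\nu-d_S(1/2-1/p)_+>0$. We claim that, for $z\in C$,

$$P_h\xi(z)\lesssim L^4\varepsilon+L^42^{-j_0\nu'}\Big(\sqrt{\tilde\tau(z)}+e_h(C)\Big).\tag{10}$$

There are $2^{jd_S}$ columns of level $j$, so (2) gives $\|e^{(j)}\|_2\lesssim L^22^{-j\nu'}$. Also $\xi_{j_1}\lesssim L^2\varepsilon$.

Fix $j<j_1$. If no frozen layer covers $z$, then $\tilde\tau(z)=1$ and the bound $P_h\xi_j\le\|e^{(j)}\|_2$ suffices. Otherwise take the covering layer $\ell$ with $2^{-\ell}=\tilde\tau(z)$. Using the frozen design, put $\mu(I)=2^{-\ell}M_\ell(I)$ for the level-$j$ leaves, so that $\sum_I\mu(I)\lesssim L$.

By the definition of $e_h$, we have $E_C(P_h\xi_j)\le\|e^{(j)}\|_2\,e_h(C)$. Applying Proposition 3(b) to the nonnegative function $P_h\xi_j$ gives

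$$P_h\xi_j(z)\lesssim\sum_Ie_{h+1}(I)\mu(I)+L\|e^{(j)}\|_2\,e_h(C)+L^2/n.$$

Divide the leaves in the sum into two groups.

- If $N_\ell(I)<L$, then (3) gives $\mu(I)\le2L\tilde\tau(z)$. On this group, $\|\mu\|_2\lesssim L\sqrt{\tilde\tau(z)}$. Its contribution is at most $cL\|e^{(j)}\|_2\sqrt{\tilde\tau(z)}$.
- If $N_\ell(I)\ge L$, then (3) gives $\mu(I)\le2^{1-\ell}N_\ell(I)$. Order these leaves, of which there are at most $n$, by decreasing count. Rule R2 did not apply when the stage opened, so the $i$th leaf has $2^{-\ell}N_\ell(I)\le(m_ji)^{1/p}/i$. On this group, $\|\mu\|_{p'}\lesssim Lm_j^{1/p}$. By Hölder's inequality and (2), its contribution is at most $cL^3\varepsilon$.

Summing over $j$ proves (10).

If $L^62^{-j_0\nu'}$ exceeds a small fixed constant, the definition of $j_0$ gives $1=\tilde{\mathcal O}(\varepsilon)$. The proposition then follows from (9), since $\mathcal T_hU_b\ge0$ and $Q_h^*\le H$. In every remaining case, the bounds above give

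$$2\Lambda P_h\xi(z)\le cHL^6\varepsilon+H\sqrt{\tilde\tau(z)}+\Lambda e_h(C).\tag{11}$$

**Induction.** We show by backward induction on $h$ that, for all $t$ and a large enough constant $c_1$,

$$Q_h^t(z)\ge Q_h^*(z)-2\Lambda e_h(C)-u_h,\qquad u_h=c_1(H-h)HL^6\varepsilon.$$

The case $h=H$ follows from (9). Suppose the bound holds at step $h+1$. The minimum defining $V_{h+1}^t(x)$ uses only episodes in which $x$ had its current leaf, and $V_{h+1}^*\le H-h$. Including the action grid error,

$$U_b\ge V_{h+1}^*-2\Lambda\xi-u_{h+1}-cH\varepsilon.$$

Apply $\mathcal T_h$, substitute into (9), and use (11). The terms $H\sqrt{\tilde\tau}$ cancel, which gives the bound at step $h$. ∎

## D Proof of Theorem 2

**Bump functions.** Fix a level $j\ge1$ and let $A=2^{jd_A}$ be the number of action cubes of that level. Select either $M=1$ column or all $M=2^{jd_S}$ columns. Put $\varepsilon_j=2^{-j\nu}M^{-1/p}$. Then $MA=\varepsilon_j^{-\kappa'}$, where $\kappa'=d_A/\nu$ in the first case and $\kappa'=d/(\nu+d_S/p)$ in the second.

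Choose the case with $\kappa'=\kappa$, and the least $j\ge1$ with $\varepsilon_j\le\varepsilon$. Then $\varepsilon_j\gtrsim\varepsilon$ and $n\varepsilon_j^2\le MA$.

Let $\psi$ be smooth, supported in $(0,1)^d$, valued in $[0,1]$, and equal to $1$ on $[1/4,3/4]^d$. Write $\psi_C$ for its rescaling to a cell $C$. For each selected column $I$, draw an action cube $J_I$ uniformly and independently, and put

$$f=\zeta\sum_I\psi_{I\times J_I},\qquad\zeta=c_0\varepsilon_j.$$

The supports are disjoint, so (4) gives $\|f\|\lesssim\zeta M^{1/p}2^{j\nu}=c_0$. Choose the constant $c_0\le1/7$ so that $\|f\|\le\|1\|/2$.

**The MDP.** If $M=1$, set $h_0=1$ and start at the center of the selected column. Otherwise set $h_0=2$ and start at any fixed state. Write $x_{(1)}$ for the first coordinate of $x$, and define

$$P_{h_0}(x'|z)=1+f(z)(2x'_{(1)}-1),\qquad r_{h_0+1}(x,a)=\rho\,x_{(1)}.$$

Here $\rho\in(0,1]$ is a constant with $\|r_{h_0+1}\|\le\|1\|/2$. All other transitions are uniform and all other rewards are zero. The stated norm bounds follow from $B\ge2\|1\|$.

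Playing $z$ at step $h_0$ gives expected return $\rho(1/2+f(z)/6)$. Let $I^\circ$ be the concentric cube in $I$ with half its side. If the state at step $h_0$ lies in $I^\circ$ and the action is outside $J_I$, the loss is $\rho\zeta/6$. This state is independent of the past, and it lies in $I^\circ$ with probability $\varpi\ge2^{-d_S}/M$.

**Information bound.** Fix $I$ and the bumps over all other columns. Let $\mathbb P_J$ be the law of the interaction when $J_I=J$, and let $\mathbb P_0$ be the law with no bump over $I$. Let $N_J$ count the visits to $I\times J$ at step $h_0$, and let $N_J^\circ$ count those to $I^\circ\times J$.

Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence and using the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_J)\le6\zeta^2\,\mathbb E_0N_J,\qquad\sum_J\mathbb E_0N_J=n/M.$$

Given the past, an episode contributes to $N_J^\circ$ with probability at most $\varpi$. Therefore

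$$\mathbb E_JN_J^\circ\le\mathbb E_0N_J^\circ+n\varpi\,\mathrm{TV}(\mathbb P_0,\mathbb P_J).$$

By Pinsker's and Jensen's inequalities, and since $A\ge2$,

$$\frac1A\sum_J\mathbb E_JN_J^\circ\le n\varpi\left(\frac1A+\sqrt{\frac{3\zeta^2n}{MA}}\right)\le\frac34n\varpi.$$

Summing over the selected columns, the regret averaged over the random instance is at least

$$\frac{\rho\zeta}6\cdot\frac{Mn\varpi}4\gtrsim n\varepsilon=n^\theta.$$

Some instance attains this average.

For $H=1$, use Bernoulli rewards with mean $1/2+f$ and a uniform transition. Take the initial state to be the center of the selected column if $M=1$, and uniform otherwise. The divergence per visit is at most $\zeta^2/(1/4-\zeta^2)\le6\zeta^2$, and each wrong action in $I^\circ$ loses $\zeta$. The same argument applies. ∎
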